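# OPTIMAL CONVERGENCE RATES FOR OPERATORS OF THE MONOTONE TYPE THAT ARE SET-VALUED AT THE FIXED POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a set-valued operator defined on all of a real Hilbert space and bounded on bounded sets. Suppose that $T$ satisfies a strong monotonicity condition relative to the set $T\bar x$, and that the fixed point $\bar x$ lies in the relative interior of this set. A relaxation process is constructed which evaluates one branch of $T$ and needs only the monotonicity constant. After $n$ evaluations, its error is $o(n^{-1/2})$ if $T$ is upper semicontinuous at $\bar x$ in the Hausdorff sense, $O((n^{-1}\log n)^{1/(2-2\gamma)})$ if $T$ is upper Hölder there with exponent $\gamma<1$, and $O(e^{-c\sqrt n})$ if $T$ is upper Lipschitz there. In infinite dimensions, a lower bound for all deterministic methods gives the exact order of the number of evaluations for every sufficiently regular modulus of continuity. When $T\bar x=\{\bar x\}$ a logarithmic factor disappears, and the resulting order cannot be improved even if $-T$ is maximal monotone.

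## 1. Introduction.

Let $H$ be a real Hilbert space, let $T:H\to2^H$ have nonempty values, and suppose that for some $\bar x\in H$ and a known $C<1$,

$$\langle \xi-\bar x,x-\bar x\rangle\le C\|x-\bar x\|^2\qquad(x\in H,\ \xi\in Tx).\tag{1.1}$$

Let $\tilde T$ be a single-valued branch of $T$ that is bounded on bounded sets. Following work of Bruck [1], Dunn [4] gave a rule for the parameters in

$$x_{n+1}=x_n+\omega_n(\tilde Tx_n-x_n)\tag{1.2}$$

under which the error is always $O(n^{-1/2})$. The same rule gives $o(n^{-1/2})$ if $\tilde T$ is continuous at $\bar x$ and $\tilde T\bar x=\bar x$. It gives geometric convergence if $\|\tilde Tx-\bar x\|\le K\|x-\bar x\|$. No information about continuity enters the rule.

The two faster rates do not apply when $T$ is really set-valued at its fixed point. Suppose that $\bar x\in T\bar x$ and

$$\langle \xi-\bar\xi,x-\bar x\rangle\le C\|x-\bar x\|^2\qquad(x\in H,\ \xi\in Tx,\ \bar\xi\in T\bar x),\tag{1.3}$$

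as is the case whenever $CI-T$ is monotone. If $T\bar x$ contains a point $\bar\xi\ne\bar x$, put $x=\bar x-t(\bar\xi-\bar x)$ in (1.3) and let $t\downarrow0$. Every branch stays away from $\bar x$ along this ray, so its residuals do not tend to $0$.

The appropriate continuity condition then compares $Tx$ with the whole set $T\bar x$:

$$\operatorname{dist}(\xi,T\bar x)\le\phi(\|x-\bar x\|)\qquad(x\in H,\ \xi\in Tx),\tag{1.4}$$

where $\phi$ is finite and nondecreasing. If $\phi(0+)=0$, this is Hausdorff upper semicontinuity at $\bar x$. If $\phi(t)=Kt$, it is a global form of Robinson's upper Lipschitz condition [11]. By itself, (1.4) does not improve the worst-case rate (Note 2.1). It will be combined with the requirement that $\bar x$ lie in the relative interior of the bounded set $T\bar x$. More precisely,

$$\bar x+aV_1\subset T\bar x\subset\bar x+MV_1\tag{1.5}$$

for some $0<a\le M$, where $V_1$ is the closed unit ball of a closed subspace $V$. The subspace is unknown, and its dimension and codimension may both be infinite.

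It is shown here that continuity in the sense of (1.4) governs the attainable rate almost as it does in the single-valued case. Normalize $C$ to $0$, let $\|\bar x\|\le R$, and put $r_k=2^{-k}R$. For regular moduli, small $R$ and a fixed ratio $M/a\ge3$, the number of evaluations that a deterministic method needs in infinite dimensions to reach accuracy $\varepsilon$ has the exact order

$$\mathcal S(\varepsilon)=\sum_{k\ge0,\ r_k>\varepsilon}\Big(\frac{\phi(r_k)}{r_k}\Big)^2\log\Big(2+\frac a{\phi(r_k)}\Big)\tag{1.6}$$

(Theorem 2.2). Thus the jump of $T$ at $\bar x$ costs precisely a logarithm. A single process, given only $C$, attains this order as $\varepsilon\to0$ for all moduli that vanish at $0$, and it retains the three rates of [4] (Theorem 2.1). If $T\bar x=\{\bar x\}$, the exact order is (1.6) without the logarithm, and this remains true when $-T$ is required to be maximal monotone (Theorem 2.3). The process consists of runs of (1.2) joined by steps along averaged residuals. Since these steps are not convex combinations, $T$ is assumed to be defined on all of $H$, whereas [4] allows a convex subset.

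The closest earlier results concern minimization. Davis and Jiang [3] obtain a local, dimension-free bound of $O(\log^3(1/\varepsilon))$ evaluations for possibly nonconvex functions with quadratic growth and a smooth active manifold. Zhang and Sra [13] obtain geometric convergence for piecewise smooth convex functions with quadratic growth, at a rate that depends on the number of pieces. Both methods use function values and Lipschitz behavior along a smooth structure. In the present setting there is no potential and no manifold, and $\phi$ may tend to $0$ arbitrarily slowly. When $T\bar x=\{\bar x\}$ and $\phi(t)=Kt$, the lower bound $K^2\log(1/\varepsilon)$ is known under the one-point condition (1.1) [6]. On the other hand, order $K\log(1/\varepsilon)$ is attainable if $-T$ is monotone and globally Lipschitz [10]. Theorem 2.3 shows that this acceleration is lost when the Lipschitz condition holds only at $\bar x$.

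Several of the tools are borrowed. The splitting $H=V\oplus V^\perp$ is that of [7]. Geometric reduction of step lengths is classical [5], and testing a step length by the distance travelled appears in [2]. Cancelling residuals by evaluating in the direction opposite to their current average is due to Wolfe [12], and is used in [3] to remove normal components. The a posteriori test is an accuracy certificate in the sense of [8], and the resisting oracle comes from [9]. The main new device is the ascent in Lemma 2.1, which makes progress whether or not the residuals cancel.

## 2. Results.

Replacing $T$ by $I-(I-T)/(1-C)$ changes $C$ to $0$, divides $a$ and $M$ by $1-C$, and changes $\phi(t)$ to $(\phi(t)+|C|t)/(1-C)$. It is therefore assumed from now on that $C=0$. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

Put $F=I-\tilde T$. Then (1.1) gives

$$\langle Fx,x-\bar x\rangle\ge\|x-\bar x\|^2.\tag{2.1}$$

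Suppose that (1.3)–(1.5) hold, and let $P$ be the orthogonal projection on $V$. Letting $\bar\xi$ range over $\bar x+aV_1$ in (1.3), one obtains

$$\langle Fx,x-\bar x\rangle\ge\psi(x):=\|x-\bar x\|^2+a\|P(x-\bar x)\|.\tag{2.2}$$

Moreover, for $\|x-\bar x\|\le t$,

$$\|Fx-PFx\|\le t+\phi(t),\qquad \|Fx\|\le M+t+\phi(t).\tag{2.3}$$

The procedures below have positive parameters $a,B,G,r$, with $a\le B$ and $r\le G$. Call these parameters *correct* if there is an orthogonal projection $P$ such that (2.2) and

$$\|Fx\|\le B,\qquad\|Fx-PFx\|\le G$$

hold whenever $\|x-\bar x\|\le3r$. Put

$$\ell=\frac{r^2}4,\qquad\delta=\frac{\ell}{72G},\qquad m=\Big\lceil\frac{2\cdot10^4B^2}{a^2}\Big\rceil,\qquad\lambda=\frac a{16B^2}.$$

Let $[x]$ denote the unit mass at $x$. If $\nu$ is a finite positive combination of such masses, write $|\nu|$ for its total mass and put

$$S\nu=\int Fx\,d\nu(x),\qquad D_p\nu=\int\langle Fx,x-p\rangle\,d\nu(x).$$

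A *cycle* at a point $p$ produces such a measure in three steps.

**Descent.** Set $z=p$ and $\rho=4\delta$. With $\eta=100\rho/(am)$, run

$$x_0=z,\qquad x_{t+1}=x_t-\eta Fx_t$$

until $\|x_t-z\|>\rho$ or $t=m$, and put $\nu=\eta\sum_{i<t}[x_i]$.

- If $\|x_t-z\|>\rho$, the run *escapes* and the descent ends.
- Otherwise put $\alpha=\nu/|\nu|$, replace $z$ by the barycenter of $\alpha$, and halve $\rho$. If now $\rho\le\ell/a$, set $\nu=\alpha$ and end the descent. If not, make another run.

**Ascent.** Omit this step if the first run escaped. Otherwise set $s=\rho/4$. While $s<9\delta$ and $\|S\nu\|>2G|\nu|$, perform the updates

$$x=z-s\frac{S\nu}{\|S\nu\|},\qquad\nu\leftarrow\nu+\lambda\|S\nu\|\,([x]+\alpha),\qquad s\leftarrow\Big(1+\frac{\lambda a}{16}\Big)s.\tag{2.4}$$

**Scaling.** Return $\delta\nu/\max\{\|S\nu\|,2G|\nu|\}$.

**Lemma 2.1.** *For any $F$, a cycle uses at most $c_1(B/a)^2\log(2+a/G)$ evaluations, all within distance $r/2$ of $p$, and the returned measure satisfies $\|S\nu\|\le\delta$. If the parameters are correct and $\|p-\bar x\|\le2r$, it also satisfies*

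$$\frac12\int(\psi+\ell)\,d\nu-D_p\nu\ge\delta^2.\tag{2.5}$$

**Proof.** Since $4\delta a/\ell=a/(18G)$, the descent has $O(\log(2+a/G))$ runs. It ends with $\rho\ge\min\{2\delta,\ell/(2a)\}$. Hence the ascent has to increase $s$ by a factor of at most $\max\{18,a/G\}$, and each of its steps multiplies $s$ by $1+a^2/(256B^2)$. This gives the count.

The radii of the runs add up to at most $8\delta$, so $\|z-p\|\le8\delta$ throughout. Every evaluation is therefore made within $17\delta<r/2$ of $p$. The bound on $\|S\nu\|$ follows from the scaling.

Now let the parameters be correct, and put

$$W_q\nu=\int\Big(\frac\psi2+\frac\ell4\Big)d\nu-D_q\nu.$$

This is linear in $\nu$, and $W_p\nu=W_z\nu+\langle S\nu,p-z\rangle$.

Consider a run from $z$ with radius $\rho$. Here $S\nu=z-x_t$ and $m\eta^2B^2\le\rho^2/2$. Expanding $\|x_{i+1}-q\|^2$ and summing over $i<t$ gives, for every $q$,

$$2D_q\nu\le\|z-q\|^2-\|x_t-q\|^2+\rho^2/2.\tag{2.6}$$

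If the run escapes, the choice $q=z$ yields $W_z\nu\ge\|S\nu\|^2/4\ge\rho\|S\nu\|/4$.

If it does not escape, then $|\nu|=100\rho/a$, $\|S\nu\|\le\rho$, and the barycenter is within $\rho$ of the starting point. Take the barycenter as $q$ in (2.6). In terms of the new $z$ and the halved $\rho$,

$$\|S\alpha\|\le\frac a{100},\qquad D_z\alpha\le\frac{3a\rho}{200}.\tag{2.7}$$

If the descent then ends because $\rho\le\ell/a$, one has $W_z\alpha\ge\ell/4-3a\rho/200\ge\rho\|S\alpha\|/4$. Thus, whenever the ascent is entered, (2.7) holds and

$$W_z\nu\ge s\|S\nu\|.\tag{2.8}$$

The next task is to show that (2.4) preserves (2.8). By homogeneity, suppose that $y=S\nu$ is a unit vector. The loop condition gives $\|y-Py\|\le G|\nu|<1/2$, so $\|Py\|\ge\sqrt3/2$. Since $z$ is the barycenter of $\alpha$, Jensen's inequality gives

$$\psi(x)+\int\psi\,d\alpha\ge a\|P(x-\bar x)\|+a\|P(z-\bar x)\|\ge as\|Py\|.$$

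This is the reason for including $\alpha$ in (2.4): the estimate needs no information about $P(z-\bar x)$. Put $g=Fx+S\alpha$. By (2.7) and $s\ge\rho/4$,

$$W_z([x]+\alpha)\ge\frac{\sqrt3}4as+s\langle g,y\rangle-\frac{as}{100}-\frac{3as}{50}\ge s\Big(\langle g,y\rangle+\frac a4\Big).$$

Let $n'=\|y+\lambda g\|$ be the new value of $\|S\nu\|$. Since $\|g\|\le2B$, one has $n'\le2$ and

$$n'\le\frac{1+n'^2}2\le1+\lambda\langle g,y\rangle+\frac{\lambda a}8.$$

The new value of $W_z\nu$ is consequently at least

$$s\Big(1+\lambda\langle g,y\rangle+\frac{\lambda a}4\Big)\ge s\Big(n'+\frac{\lambda a}8\Big)\ge\Big(1+\frac{\lambda a}{16}\Big)sn',$$

which is (2.8) for the updated quantities.

It remains to check that, before scaling,

$$W_p\nu+\frac\ell4|\nu|\ge\delta\max\{\|S\nu\|,2G|\nu|\}.\tag{2.9}$$

Observe that $\ell|\nu|/4=9\delta\cdot2G|\nu|$. If the first run escaped, then $W_p\nu\ge\delta\|S\nu\|$, and (2.9) follows. Otherwise (2.8) and $\|z-p\|\le8\delta$ show that the left side of (2.9) is at least

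$$(s-8\delta)\|S\nu\|+9\delta\cdot2G|\nu|.$$

The ascent ends with $s\ge9\delta$ or $\|S\nu\|\le2G|\nu|$, and either condition gives (2.9). Scaling turns (2.9) into (2.5). Q.E.D.

A *trial* from $p_0$ consists of $J=\lceil r^2/\delta^2\rceil$ steps

$$p_{j+1}=p_j-S\nu_j,$$

where $\nu_j$ is returned by a cycle at $p_j$. Put $\nu=\sum_{j<J}\nu_j$, let $\hat p$ be the barycenter of $\nu/|\nu|$, and compute

$$Y=r^2+\sum_{j<J}\big(2D_{p_j}\nu_j+\|S\nu_j\|^2\big).$$

The trial is *accepted* if $Y\le2\ell|\nu|$.

**Lemma 2.2.** *Let (2.1) hold and let $\|p_0-\bar x\|\le r$. A trial uses at most*

$$c_2\,(B/a)^2(G/r)^2\log(2+a/G)\tag{2.10}$$

*evaluations. If it is accepted, then $\|\hat p-\bar x\|\le r/2$, whether or not the parameters are correct. If they are correct, it is accepted.*

**Proof.** The count follows from Lemma 2.1 and $r/\delta=288G/r$. Put $Y_j=2D_{p_j}\nu_j+\|S\nu_j\|^2$. Then

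$$\|p_{j+1}-\bar x\|^2=\|p_j-\bar x\|^2-2\int\langle Fx,x-\bar x\rangle\,d\nu_j+Y_j,\tag{2.11}$$

and summation gives

$$2\int\langle Fx,x-\bar x\rangle\,d\nu\le Y.\tag{2.12}$$

By (2.1) and Jensen's inequality, $\|\hat p-\bar x\|^2\le Y/(2|\nu|)$. This proves the second assertion.

Suppose that the parameters are correct and that $\|p_j-\bar x\|\le2r$. Lemma 2.1 gives

$$Y_j\le\int(\psi+\ell)\,d\nu_j-\delta^2.\tag{2.13}$$

If $\|p_j-\bar x\|\le r$, then $\|p_{j+1}-\bar x\|\le r+\delta\le2r$. Otherwise $\psi\ge r^2/4=\ell$ on the support of $\nu_j$, and (2.2), (2.11) and (2.13) give $\|p_{j+1}-\bar x\|\le\|p_j-\bar x\|$. By induction, (2.13) holds for all $j<J$. Summing it, and using (2.2), (2.12) and $J\delta^2\ge r^2$, one finds

$$Y\le\int\psi\,d\nu+\ell|\nu|\le Y/2+\ell|\nu|.$$

Hence the trial is accepted. Q.E.D.

The full process is arranged in stages. Choose $X_0\in H$ and a bound $R>0$ for $\|X_0-\bar x\|$. By (2.1), $R=\|FX_0\|$ will do unless $FX_0=0$, in which case $X_0=\bar x$. At stage $k$, put $r=r_k=2^{-k}R$ and consider the following lists of trials from $X_k$. In each list, $G$ takes the values $r,2r,4r,\dots$ in order.

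- List $0$ uses $a=B=G$.
- List $i\ge1$ uses $a=2^{-i}$ and $B=2^i$.

The lists are interleaved: the $t$th evaluation of the stage goes to list $i$ if $t/2^i$ is an odd integer. The first accepted trial ends the stage, and its point $\hat p$ becomes $X_{k+1}$. Let $N_k$ be the number of evaluations in stage $k$. Let $e_n$ be the error of the last $X_k$ available after $n$ evaluations.

**Theorem 2.1.** *Let $T$ satisfy (1.1) with $C=0$, and let $\tilde T$ be bounded on bounded sets. Then every stage ends, $\|X_k-\bar x\|\le r_k$, and*

$$N_k\le c_3(\Phi_k/r_k)^2,\qquad\Phi_k=r_k+\sup_{\|x-\bar x\|\le3r_k}\|Fx\|.\tag{2.14}$$

*In particular, $e_n=O(n^{-1/2})$. Suppose in addition that (1.3)–(1.5) hold, and put $G_k=3r_k+\phi(3r_k)$. Whenever $G_k\le1$,*

$$N_k\le c'(G_k/r_k)^2\log(2+1/G_k),\tag{2.15}$$

*where $c'$ depends only on $a$ and $M$. Consequently, under (1.3)–(1.5):*

(i) *if $\phi(0+)=0$, then $e_n=o(n^{-1/2})$;*

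(ii) *if $\phi(t)=O(t^\gamma)$ as $t\to0$, with $0<\gamma<1$, then $e_n=O\big((n^{-1}\log n)^{1/(2-2\gamma)}\big)$;*

(iii) *if $\phi(t)=O(t)$ as $t\to0$, then $e_n=O(e^{-c\sqrt n})$ for some $c>0$.*

**Proof.** Accepted trials halve the error bound, by Lemma 2.2. List $i$ receives $n$ evaluations among the first $2^{i+1}n$ of a stage.

In list $0$, the parameters are correct, with $P=0$, as soon as $G\ge\Phi_k$. Summing (2.10) up to the first such $G$ gives (2.14).

Now assume (1.3)–(1.5), and fix $i\ge1$ with $2^{-i}\le a$ and $2^i\ge M+1$. If $G_k\le1$, then (2.2) and (2.3) show that the parameters in list $i$ are correct as soon as $G\ge G_k$. The first such $G$ is less than $2G_k$. Since

$$\sum_{j\ge0}4^{-j}\log(2+2^j/G)\le c_4\log(2+1/G),$$

summation of (2.10) gives (2.15).

If the $n$th evaluation belongs to stage $k$, then $e_n\le r_k$ and $n\le N_0+\dots+N_k$. This sum is $O(4^k)$ by (2.14). By (2.15), it is $o(4^k)$ in case (i), $O(k4^{(1-\gamma)k})$ in case (ii), and $O(k^2)$ in case (iii). The stated rates follow. Q.E.D.

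The estimate (2.14) also yields the $o(n^{-1/2})$ and geometric rates under the single-valued hypotheses of [4].

For the lower bounds, let $H$ be infinite-dimensional. A *method* selects each point of evaluation, and finally its output, as an arbitrary deterministic function of the values of $\tilde T$ already received. For a class of operators, let $N(\varepsilon)$ be the least number of evaluations with which some method guarantees an error of at most $\varepsilon$. The guarantee must hold for every member of the class with $\|\bar x\|\le R$, and for every branch.

Call $\phi$ *regular* if it is nondecreasing, $\phi(t)/t$ is nonincreasing, and $\phi(t)\ge200t$. Examples are $Kt$ with $K\ge200$, and $\max\{Kt^\gamma,200t\}$.

The following form of the resisting oracle of [9] reduces arbitrary methods to those that stay in the span of their data.

**Lemma 2.3.** *Let $H_0$ be a separable Hilbert space and let $\bar z\in H_0$. Suppose that a rule successively answers arbitrary points*

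$$z_t\in L_t:=\operatorname{span}\{w_0,\dots,w_{t-1}\}\qquad(0\le t<n)$$

*with vectors $w_t$. Suppose that it always happens that $\operatorname{dist}(\bar z,L_n)>\varepsilon$, and that $w_t\in T_0z_t$ for all $t$, for some operator $T_0$ with fixed point $\bar z$. Then every method with $n$ evaluations has error greater than $\varepsilon$ for some branch of an operator $T=UT_0U^*$, where $U:H_0\to H$ is a linear isometry and $\bar x=U\bar z$. Each of (1.3)–(1.5), and maximal monotonicity of the negative, passes from $T_0$ to $T$.*

**Proof.** One may assume that the method never repeats a point. Suppose that an isometry $U_t:L_t\to H$ has been defined, and that the method selects $x_t$. Put $z_t=U_t^*x_t$ and obtain $w_t$. Extend $U_t$ to an isometry on $L_{t+1}$, sending any new direction to a vector orthogonal to $x_0,\dots,x_t$. Answer with $U_{t+1}w_t$.

When the output $x_n$ is known, extend $U_n$ to an isometry $U$ with $U(L_n^\perp)$ orthogonal to $x_0,\dots,x_n$. Then $U^*x_t=z_t$ for $t<n$, so the answers belong to a branch of $T$. Also $U^*x_n\in L_n$, so $\|x_n-U\bar z\|>\varepsilon$. The last assertion holds because $T$ is the direct sum of a copy of $T_0$ and a zero operator, and $\phi$ is nondecreasing. Q.E.D.

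**Theorem 2.2.** *Let $H$ be infinite-dimensional, let $\phi$ be regular, and let $\phi(R)\le a\le M/3$ and $0<\varepsilon<R/2$. For the class of operators satisfying (1.3)–(1.5) with $C=0$,*

$$c_5\,\mathcal S(\varepsilon)\le N(\varepsilon)\le c_6\,(M/a)^2\,\mathcal S(\varepsilon).$$

*In particular, the worst-case rates in Theorem 2.1(ii) and (iii) cannot be improved, apart from constants.*

**Proof.** For the upper bound, start at $0$ and make one trial for each $r=r_k>\varepsilon$, with the given $a$, $B=3M$ and $G=4\phi(r)$. Since $3r+\phi(3r)\le G\le4a$, these parameters are correct by (2.2) and (2.3). Lemma 2.2 gives the result.

For the lower bound, consider the indices $k\ge1$ with $r_k>\varepsilon$, and put

$$G_k=\frac{\phi(r_k)}{36},\qquad n_k=\Big\lfloor\Big(\frac{G_k}{3r_k}\Big)^2\Big\rfloor,\qquad\tau_k=\Big\lfloor\frac12\log_6\frac a{G_k}\Big\rfloor.$$

Both integers are positive. The terms of (1.6) increase with $k$, so $n:=\sum n_k\tau_k\ge c_5\mathcal S(\varepsilon)$. A rule for Lemma 2.3 will be given with this $n$.

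*The space.* Let $H_0=Z\oplus V$. The space $Z$ has an ordered orthonormal basis containing, for each $k$ in turn, $n_k$ ordinary vectors followed by one extra vector. Let $\bar z\in Z$ have coefficient $r_k/\sqrt{n_k}$ on each of these ordinary vectors, and $r_k$ on the extra one. Then $\|\bar z\|\le R$.

The space $V$ is an orthogonal sum of $n$ copies of $\ell^2$, one for each evaluation. On each copy, with basis $v_0,v_1,\dots$ and $v_{-1}=0$, put

$$\Sigma v_j=v_{j-1}+3v_j+v_{j+1}.$$

Thus $I\le\Sigma\le5I$. For $y\in V$, write

$$\|y\|_\Sigma=\langle\Sigma y,y\rangle^{1/2},\qquad d(y)=a\Sigma y/\|y\|_\Sigma,\qquad d(0)=0.$$

The ellipsoid $E=\{d\in V:\langle\Sigma^{-1}d,d\rangle\le a^2\}$ lies between $aV_1$ and $3aV_1$, contains every $d(y)$, and has support function $a\|y\|_\Sigma$.

Put $T_0\bar z=\bar z+E$. For $z\ne\bar z$, let $T_0z$ consist of $\bar z-d(Pz)$ and any answers given at $z$. Then (1.5) holds. A value $\bar z-A$ at $z$ satisfies (1.3) and (1.4) precisely when

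$$\langle A,z-\bar z\rangle\ge a\|Pz\|_\Sigma,\qquad\operatorname{dist}(A,E)\le\phi(\|z-\bar z\|).\tag{2.16}$$

Both conditions hold for $A=d(Pz)$.

*The answers.* Devote one phase of $\tau=\tau_k$ evaluations to each ordinary vector $u$ of level $k$, in order. Write $G=G_k$ and $\bar z=z'+bu+z''$, where $z'$ involves the basis vectors before $u$, and $z''$ those after $u$. Then

$$b\le G,\qquad b^2+\|z''\|^2\le\tfrac83r_k^2\le Gb.\tag{2.17}$$

Let $v_{t,0},v_{t,1},\dots$ be the basis of the copy of $\ell^2$ assigned to the $t$th evaluation of the phase, $1\le t\le\tau$. If this evaluation is at $z$, and $y=Pz$, answer with

$$w=z'+Gu-\sqrt{aG}\,v_{t,0}-(1+G/a)\,d(y).$$

Let $O$ be the sum of the copies of $\ell^2$ used in earlier phases and the span of the basis vectors before $u$. After $i$ answers in the phase, all answers so far lie in

$$O+\operatorname{span}\{Gu-\sqrt{aG}\,v_{t,0}:t\le i\}+\operatorname{span}\{\Sigma v_{t,j}:t\le i,\ j\le i-2\}.\tag{2.18}$$

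This follows by induction. Indeed, for $z$ in (2.18), $Pz$ lies in $PO+\operatorname{span}\{v_{t,j}:t\le i,\ j\le i-1\}$, and $PO$ is invariant under $\Sigma$. In particular, each point $z$ is orthogonal to the copy of $\ell^2$ newly used in its answer, and to all basis vectors after $u$. The extra vector of level $k$ therefore gives $\|z-\bar z\|\ge r_k$. For the same reason, $\operatorname{dist}(\bar z,L_n)>\varepsilon$.

Define $\pi_{-1}=0$, $\pi_0=1$ and $\pi_{j+1}=-3\pi_j-\pi_{j-1}$. These numbers alternate in sign, and $|\pi_j|\le3^j$. Put

$$h=\sqrt{G/a}\,\sum_{t=1}^\tau\sum_{j=0}^\tau\pi_jv_{t,j}.$$

Then $u+h$ is orthogonal to (2.18), and $\|h\|^2\le(G/a)\frac98\tau9^\tau\le(G/a)36^\tau\le1$. Every point evaluated in the phase thus satisfies

$$|\langle z,u\rangle|\le\|y\|\le\|y\|_\Sigma.\tag{2.19}$$

*Verification of (2.16).* Here

$$A=\bar z-w=(b-G)u+z''+\sqrt{aG}\,v_{t,0}+(1+G/a)d(y).$$

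By (2.17) and (2.19),

$$\langle A,z-\bar z\rangle=Gb-b^2-\|z''\|^2-(G-b)\langle z,u\rangle+(a+G)\|y\|_\Sigma\ge a\|y\|_\Sigma.$$

Next, $d'=d(y)+\sqrt{aG}\,v_{t,0}$ satisfies $\langle\Sigma^{-1}d',d'\rangle\le a^2+aG$, because $y\perp v_{t,0}$. Hence $d'/(1+G/(2a))\in E$, and $\operatorname{dist}(d',E)\le2G$. Finally,

$$\|A-d'\|\le\|bu+z''\|+G+\sqrt5\,G\le5G.$$

Therefore $\operatorname{dist}(A,E)\le7G\le\phi(r_k)\le\phi(\|z-\bar z\|)$. Lemma 2.3 now gives $N(\varepsilon)>n$.

As $\varepsilon\to0$, $\mathcal S(\varepsilon)$ has order $\varepsilon^{2\gamma-2}\log(1/\varepsilon)$ for $\phi(t)=\max\{Kt^\gamma,200t\}$, and order $\log^2(1/\varepsilon)$ for $\phi(t)=Kt$. This proves the last assertion. Q.E.D.

The operators just constructed are monotone only relative to $T\bar x$. The next theorem shows that full monotonicity can save at most the logarithm.

**Theorem 2.3.** *Let $H$ be infinite-dimensional, let $\phi$ be regular, and let $0<\varepsilon<R/2$. Consider the operators for which $-T$ is maximal monotone, $T\bar x=\{\bar x\}$, and (1.4) holds. For this class,*

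$$c_7\sum_{r_k>\varepsilon}\Big(\frac{\phi(r_k)}{r_k}\Big)^2\le N(\varepsilon)\le c_8\sum_{r_k>\varepsilon}\Big(\frac{\phi(r_k)}{r_k}\Big)^2.$$

**Proof.** The upper bound follows from (2.14).

For the lower bound, group the indices $k\ge1$ with $r_k>\varepsilon$ according to the value of $\lfloor\log_2\phi(r_k)\rfloor$, and retain only the largest index in each group. This changes the sum in the theorem by at most an absolute factor. All indices below are retained ones, and

$$\sum_{r_k<t}\phi(r_k)^2\le\tfrac73\phi(t)^2\qquad(t>0).\tag{2.20}$$

Put $G_k=\phi(r_k)/20$ and $n_k=\lfloor(G_k/(10r_k))^2\rfloor\ge1$. Then

$$10r_k\le G_k/\sqrt{n_k}\le15r_k.\tag{2.21}$$

It is enough to apply Lemma 2.3 with $n=\sum n_k$.

*The operator.* Let $H_0$ be the orthogonal sum of blocks $\mathbb R\times\mathbb R\times\mathbb R^{n_k}$, and write $v_k=(s_k,s_k',y_k)$ for the $k$th block of $v$. With $\mathbf 1=(1,\dots,1)$, define vectors in this block by

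$$p_k=r_k(1,1,n_k^{-1/2}\mathbf 1),\qquad q_k=r_k(0,2,n_k^{-1/2}\mathbf 1).$$

Put $p=\sum p_k$ and $\bar z=-p$, so that $\|\bar z\|\le R$. The convex function

$$g_k(v)=G_k\max_iy_{k,i}-\sum_{j\ge k}\langle q_j,v_j\rangle$$

has the subgradient $\zeta_k=G_ku_k-\sum_{j\ge k}q_j$, where $u_k$ is the coordinate vector of the first maximal entry of $y_k$.

For each $v$, choose a saddle point of

$$\sum_k\Big[\theta_kg_k(v)-\lambda_k(\theta_kr_k-s_k)+\frac{r_k\lambda_k^2}{2G_k}\Big],$$

maximized over $\theta\ge0$ with $\sum\theta_k\le1$, and minimized over $\lambda_k\in[0,G_k]$. Such a point exists by the minimax theorem. It has two properties:

(a) $\theta$ maximizes $\sum\theta_k(g_k-r_k\lambda_k)$ over the simplex;

(b) $\lambda_k$ is the point of $[0,G_k]$ nearest to $G_k(\theta_k-s_k/r_k)$.

Define

$$A(v)=\sum_k(-s_k'-\lambda_k,\ s_k,\ 0)+\sum_k\theta_k\zeta_k,$$

where the $k$th triple is placed in the $k$th block.

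*Monotonicity.* Let $\Delta$ denote the difference of a quantity at two points. The skew terms contribute nothing to $\langle\Delta A,\Delta v\rangle$. The subgradient inequality, (a) and (b) give, in turn,

$$\langle\Delta A,\Delta v\rangle\ge\sum(\Delta\theta_k\Delta g_k-\Delta\lambda_k\Delta s_k)\ge\sum\Delta\lambda_k(r_k\Delta\theta_k-\Delta s_k)\ge0.$$

*The modulus.* Let $t=\|v\|$ and $\beta_k=\sum_{j\ge k}2^{k-j}\|v_j\|$. Young's convolution inequality gives $\sum\beta_k^2\le4t^2$. Also $g_k\le(G_k+\sqrt5r_k)\beta_k\le2G_k\beta_k$.

If $\theta_k=0$, then (b) gives $\lambda_k\le G_k\beta_k/r_k$. If $\theta_k>0$, then (a) gives $r_k\lambda_k\le g_k\le2G_k\beta_k$. In the latter case, either $\lambda_k=G_k$ and so $r_k\le2\beta_k$, or else (b) gives $\theta_kr_k\le s_k+2\beta_k$. In all cases $\theta_kr_k\le3\beta_k$, and

$$\max\{\lambda_k,\theta_kG_k\}\le\Gamma_k:=G_k\min\{1,3\beta_k/r_k\}.$$

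The $j$th block of $\sum_k\theta_k\sum_{l\ge k}q_l$ has norm at most $3\sqrt5\sum_{k\le j}2^{k-j}\beta_k$. By Young's inequality again, this vector has norm at most $12\sqrt5\,t<27t$. Consequently

$$\|A(v)\|\le28t+\Big(2\sum\Gamma_k^2\Big)^{1/2}.$$

For $t>0$, use (2.20) when $r_k<t$, and use $G_k/r_k\le\phi(t)/(20t)$ when $r_k\ge t$. This gives $\sum\Gamma_k^2\le(\frac73+36)\phi(t)^2/400$, and hence $\|A(v)\|\le\phi(t)$. Since there are finitely many blocks, also $\|A(v)\|=O(t)$.

Let $\hat A$ be a maximal monotone extension of $A$. If $b\in\hat Av$, $\|u\|=1$ and $\sigma>0$, then $\langle b,u\rangle\le\|A(v+\sigma u)\|$. A regular modulus is continuous on $(0,\infty)$. Letting $\sigma\to0$ therefore shows that $\hat A0=\{0\}$ and $\|b\|\le\phi(\|v\|)$. Thus $T_0z=\bar z-\hat A(z-\bar z)$ belongs to the required class.

*The answers.* Answer $z$ with $w=-p-A(v)$, where $v=z+p$. Let $E_{k,i}$ be the span of the blocks before $k$ and the first $i$ coordinates of $y_k$. The claim is that

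$$z\in E_{k,i}\ \text{ and }\ i<n_k\quad\Longrightarrow\quad w\in E_{k,i+1}.\tag{2.22}$$

For such a $z$, one has $s_j=s_j'=r_j$ for $j\ge k$, so $\lambda_j=0$ by (b). Also $v_j=p_j$ for $j>k$, and $\max_ly_{k,l}\ge r_k/\sqrt{n_k}$. By (2.21),

$$g_k\ge(G_k-r_k\sqrt{n_k})\max_ly_{k,l}-2r_k^2-3\sum_{j>k}r_j^2\ge6r_k^2,$$

while $g_j\le15r_j^2<4r_k^2$ for $j>k$. It follows from (a) that $\sum_{j\le k}\theta_j=1$, and that $\theta_j=0$ for $j>k$. Since $p_j+(-r_j,r_j,0)=q_j$, the part of $p+A(v)$ in the blocks $j\ge k$ reduces to $\theta_kG_ku_k$. The entries of $y_k$ after the $i$th are equal, so its first maximal entry has index at most $i+1$. This proves (2.22).

Each $E_{k,n_k}$ is contained in the space $E_{k',0}$ of the next block $k'$. Hence $L_n$ is orthogonal to the first coordinate of the last block, and $\operatorname{dist}(\bar z,L_n)>\varepsilon$. Q.E.D.

**Note 2.1.** The left inclusion in (1.5) cannot be omitted from Theorem 2.2. The following variant of a classical example [9] shows this. Let $u_0,u_1,\dots$ be orthonormal, and put

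$$f(z)=\sup_{k\ge1}\langle-u_0-u_k,z\rangle,\qquad T_0=-\partial f.$$

The set $T_0u_0$ is the closed convex hull of the vectors $u_0+u_k$. It contains $u_0$ and every value of $T_0$, so (1.3) and (1.4) hold with $\bar z=u_0$ and $\phi=0$. Answering with the first maximizing index keeps $L_n$ orthogonal to $u_0-u_1-\dots-u_n$. By Lemma 2.3, no method can guarantee an error below $(n+1)^{-1/2}$ for all isometric copies of this operator.

**Note 2.2.** A simple family satisfying (1.3)–(1.5) is

$$Tx=y-Ax-\partial\|L\cdot\|(x),$$

where $A$ is single-valued, monotone and bounded on bounded sets, and $L$ is a bounded linear operator with closed range. Suppose that $L\bar x=0$ and $\bar x=y-A\bar x-L^*w$ with $\|w\|<1$. Then (1.5) holds with $V=\operatorname{range}L^*$, and $\phi$ may be taken to be the modulus of continuity of $A$ at $\bar x$. The process needs no separate access to $A$ or $L$.

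**Note 2.3.** The numerical constants have not been optimized. The lower bounds do not cover randomized methods, and they do not determine the dependence on $M/a$. They also leave open whether the logarithm in (1.6) is needed when $-T$ is maximal monotone and $V\ne\{0\}$.

## References

1. R. E. Bruck, Jr., *The iterative solution of the equation $y\in x+Tx$ for a monotone operator $T$ in Hilbert space*, Bull. Amer. Math. Soc. **79** (1973), 1258–1261.
2. Y. Carmon and O. Hinder, *Making SGD parameter-free*, Proc. Conference on Learning Theory, 2022.
3. D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064.
4. J. C. Dunn, *A relaxed Picard iteration process for set-valued operators of the monotone type*, Proc. Amer. Math. Soc. **73** (1979), 319–327.
5. J.-L. Goffin, *On convergence rates of subgradient optimization methods*, Math. Programming **13** (1977), 329–347.
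6. C. Guille-Escuret, A. Ibrahim, B. Goujaud and I. Mitliagkas, *Gradient descent is optimal under lower restricted secant inequality and upper error bound*, Advances in Neural Information Processing Systems **35**, 2022.
7. C. Lemaréchal, F. Oustry and C. Sagastizábal, *The U-Lagrangian of a convex function*, Trans. Amer. Math. Soc. **352** (2000), 711–729.
8. A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010), 52–78.
9. A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.
10. Yu. Nesterov and L. Scrimali, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst. **31** (2011), 1383–1396.
11. S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. **14** (1981), 206–214.
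12. P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Stud. **3** (1975), 145–173.
13. Z. Zhang and S. Sra, *Linearly convergent algorithms for nonsmooth problems with unknown smooth regions*, arXiv:2507.19465.
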